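# On enlarging quantum exponential families to capture the local maximizers of the information divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matúš and Ay embedded any $d$-dimensional exponential family of probability measures on a finite set in a family of dimension at most $3d+2$ that approximates all local maximizers of the divergence from the first family. We remove the assumption of commutativity. For states on a finite direct sum of matrix algebras of orders at most $q$, dimension $3d+2+8(q-1)(d+1)$ suffices, and $8$ cannot be replaced by a number below $2$. For every space of observables and almost every reference element, dimension $d^{(1+o(1))\sqrt d}$ suffices, however large the algebra is. In suitable algebras, almost all families from an open set require dimension at least $d^{(1/2+o(1))\sqrt d}$. Approximation is always understood in the sense of the divergence.

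*Mathematics Subject Classification.* Primary 94A17; secondary 81P45, 62B10, 15A22.

*Key words and phrases.* Relative entropy, Gibbs family, information projection, local maximizer, matrix pencil.

## 1. Introduction

Let $Z=\{1,\dots,|Z|\}$ be a finite set and $\mathcal A=\bigoplus_{z\in Z}M_{n_z}$ a direct sum of full complex matrix algebras. An element $u$ has blocks $u_z$ and adjoint $u^\dagger$. The Hermitian elements form a Euclidean space $\mathcal A_h$ with $\langle u,v\rangle=\operatorname{tr}uv$. A *state* is a positive semidefinite element of trace one, and its *support* is the projection onto its range. The information divergence of a state $P$ from a positive definite $\nu\in\mathcal A_h$ is $D(P\|\nu)=\langle P,\ln P-\ln\nu\rangle$, where $\ln P$ is set to zero on $\ker P$. Put $q=\max_z n_z$. For $q=1$ the states are the probability measures on $Z$.

Let $H$ be a subspace of $\mathcal A_h$ of dimension $d+1$ containing the identity $\mathbb 1$. The exponential family $\mathcal E=\mathcal E_{\nu,H}$ consists of the states $Q_{\nu,u}$ proportional to $\exp(\ln\nu+u)$, $u\in H$, and has dimension $d$. Write $D(P\|\mathcal E)=\inf_{Q\in\mathcal E}D(P\|Q)$. A subspace $H^*\supseteq H$ is called *capturing* if $D(P\|\mathcal E_{\nu,H^*})=0$ for every local maximizer $P$ of $D(\cdot\|\mathcal E)$. The least dimension of $\mathcal E_{\nu,H^*}$ with $H^*$ capturing is denoted by $d^*(\mathcal E)$.

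The maximization of $D(\cdot\|\mathcal E)$ was proposed by Ay [2] as a model of learning. A bound on $d^*(\mathcal E)$ tells how many parameters a learning system needs in order to approach all local optima. For $q=1$, Matúš and Ay [7, Proposition 3] proved $d^*(\mathcal E)\le 3d+2$. Optimality conditions and the computation of maximizers were studied later in [6, 9, 1].

For matrix algebras, the projection theorem, a rank bound and first order conditions for local maximizers are due to Weis and coauthors [10, 11, 12]. The rank bound can be combined with a result on quantum tomography [4, Theorem 2] to give $d^*(\mathcal E)=O(n\sqrt{d+1})$ for $\mathcal A=M_n$. Applied block by block, this argument yields a bound that grows with $\sum_z n_z$, and so it does not recover [7].

Proposition 1 of Section 3 asserts that
$$d^*(\mathcal E)\le 3d+2+8(q-1)(d+1)$$
for any number of blocks. The theorem of [7] is the case $q=1$, where the bound is not changed. By Example 1, a term of order $(q-1)(d+1)$ is necessary.

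In Section 4 the dependence on $q$ is traced to multiple eigenvalues. For every $H$ and almost every $\nu$, the number $d^*(\mathcal E)$ is bounded in terms of $d$ alone, as in the commutative case, see Proposition 2 and Corollary 1. This bound is superpolynomial, and Proposition 3 of Section 5 shows that it has to be. The best such bound is $d^{\Theta(\sqrt d)}$, with the constant in the exponent left between $\frac12$ and $1$.

## 2. Local maximizers

The *$H$-fibre* of a state $P$ is the set of states $S$ with $S-P\perp H$. The function $D(\cdot\|\nu)$ is continuous and strictly convex, so it has a unique minimizer $P_H$ on this fibre.

Suppose that $S$ is a state with support $f$ and that $S+t\Delta$ is a state for small $t>0$. Then
$$\frac{d}{dt}\Big|_{0+}D(S+t\Delta\|\nu)=\begin{cases}\langle\Delta,\ln S-\ln\nu\rangle&\text{if }\Delta=f\Delta f,\\-\infty&\text{otherwise.}\end{cases}\tag{1}$$
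Indeed, in the second case $\langle\mathbb 1-f,\Delta\rangle>0$, so some eigenvalue leaves zero with positive speed.

The first lemma is known [10]. A short proof is included.

**Lemma 1.** *The support $f$ of $P_H$ dominates the support of every state in the $H$-fibre of $P$, and $\ln P_H=f(\ln\nu+u)f$ for some $u\in H$. Moreover,*
$$D(P\|\mathcal E_{\nu,H})=D(P\|\nu)-D(P_H\|\nu).\tag{2}$$
*In particular, this divergence vanishes if and only if $P=P_H$.*

*Proof.* The assertion on supports follows from the second case of (1). By the first case, $\ln P_H-f(\ln\nu)f$ is orthogonal to $f\mathcal A_hf\cap H^\perp$, and hence belongs to $fHf$. Since $D(S\|Q_{\nu,u})$ has minimum zero over the states $S$,
$$D(P\|Q_{\nu,u})=D(P\|\nu)+\max_S\big[\langle u,S-P\rangle-D(S\|\nu)\big].$$
By the minimax theorem, the infimum over $u\in H$ can be interchanged with the maximum. This gives (2). ∎

Part (i) below is the known rank bound [10, 12], and (ii) is a first order condition of the kind studied in [10, 11]. Part (iii) is of second order.

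**Lemma 2.** *Let $P$ be a local maximizer of $D(\cdot\|\mathcal E_{\nu,H})$ and $S=P_H$.*

(i) $\sum_z(\operatorname{rank}P_z)^2\le d+1$.

(ii) *$P$ commutes with $S$.*

(iii) *Let $P_z\ne0$ and let $s>0$ be the largest eigenvalue of $S_z$ on the range of $P_z$. The eigenvectors of $S_z$ in $\ker P_z$ with eigenvalues below $s$ span a space $V$ of dimension at most $d/2$.*

*Proof.* (i) Let $p$ be the support of $P$. The sum is the dimension of $p\mathcal A_hp$. If it exceeds $d+1$, then $P$ is the midpoint of a segment in its fibre. By (2), $D(\cdot\|\mathcal E)$ is strictly convex on this segment, a contradiction.

(ii) Let $f$ be the support of $S$. The commutator $K=[P,\ln S]$ is skew-Hermitian and lies in $f\mathcal Af$. Put $P_t=e^{tK}Pe^{-tK}$. For small $|t|$, the element $S+P_t-P$ is a state in the fibre of $P_t$. Hence
$$\varphi(t)=D(P_t\|\nu)-D(S+P_t-P\|\nu)\le D(P_t\|\mathcal E)\le\varphi(0).$$
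It follows that $0=\varphi'(0)=-\langle[K,P],\ln S\rangle=\operatorname{tr}K^\dagger K$. Thus $P$ commutes with $\ln S$. It also commutes with $f$, and therefore with $S$.

(iii) Choose a unit vector $\psi$ with $S_z\psi=s\psi$ and $P_z\psi=a\psi$, $a>0$. For $\xi\in V$ the matrix $\xi\psi^\dagger+\psi\xi^\dagger$ is traceless, so its orthogonality to $H$ amounts to $d$ real linear equations. If $\dim V>d/2$, they are solved by a unit vector $\xi\in V$. Put
$$\psi_t=\psi\cos t+\xi\sin t,\qquad P_t=P+a(\psi_t\psi_t^\dagger-\psi\psi^\dagger),\qquad\Delta=\xi\xi^\dagger-\psi\psi^\dagger,$$
and $\varepsilon=a\sin^2t$. The states $P_t$ and $P_{-t}$ have the spectrum of $P$, and their average is $P+\varepsilon\Delta$. For small $t$ both lie in the fibre of the state $S+\varepsilon\Delta$. By (2),
$$\tfrac12D(P_t\|\mathcal E)+\tfrac12D(P_{-t}\|\mathcal E)\ge D(P\|\nu)-\varepsilon\langle\Delta,\ln\nu\rangle-D(S+\varepsilon\Delta\|\nu).$$
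At $\varepsilon=0$ the right-hand side equals $D(P\|\mathcal E)$. By (1), its derivative there is either $+\infty$ or $\ln s-\xi^\dagger(\ln S_z)\xi>0$. This contradicts local maximality. ∎

## 3. Enlargements of linear dimension

By Lemma 1, a space $H^*\supseteq H$ is capturing as soon as each local maximizer is alone in its $H^*$-fibre. To achieve this we combine the squared polynomials of [7] with the antidiagonal equations of [4]. The equations needed for rank $j$ have to separate only $(d+1)/j^2$ blocks, which keeps their total number linear in $d$.

**Lemma 3.** *For every $k\ge1$ there is a subspace $W\ni\mathbb 1$ of $\mathcal A_h$, of dimension at most $2k+1+8(q-1)k$, with the following property. If $P,P'$ are positive semidefinite, $P'-P\perp W$ and $\sum_z(\operatorname{rank}P_z)^2\le k$, then $P'=P$.*

*Proof.* Pad the blocks of $X\in\mathcal A_h$ with zeros to order $q$, and put
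$$\sigma_{j,c}(X_z)=\sum_{a<b,\ a+b=c}a^{j-1}X_z(a,b).$$
Define $W^\perp$ by the equations
$$\sum_z z^\ell\operatorname{tr}X_z=0,\qquad 0\le\ell\le2k,\tag{3}$$
$$\sum_z z^\ell X_z(a,a)=0,\qquad 0\le\ell<k,\quad 2\le a\le q,\tag{4}$$
$$\sum_z z^\ell\sigma_{j,c}(X_z)=0,\qquad j\ge1,\quad0\le\ell<\lfloor k/j^2\rfloor,\quad3\le c\le2q-1.\tag{5}$$
System (5) consists of at most $4(q-1)k\pi^2/6\le7(q-1)k$ real equations. The bound on $\dim W$ follows.

Let $X=P'-P$ and $Y=\{z:P_z\ne0\}$, so that $|Y|\le k$. By (3),
$$\sum_z\prod_{y\in Y}(z-y)^2\operatorname{tr}X_z=0.$$
The blocks $X_z$ with $z\notin Y$ are positive semidefinite, and hence vanish. Vandermonde matrices being nonsingular, (3) and (4) now show that every $X_z$ has zero diagonal.

We prove by induction on $j$ that $X_z=0$ whenever $\operatorname{rank}P_z\le j$, and that $\sigma_{i,c}(X_z)=0$ for all $z$, $c$ and $1\le i\le j$. The case $j=0$ is done. If the claim holds for $j-1$, at most $\lfloor k/j^2\rfloor$ blocks of $X$ are nonzero. Then (5) gives $\sigma_{j,c}(X_z)=0$ for all $z$ and $c$.

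Suppose $X_z\neq0$, and let $c$ be the least value of $a+b$ with $X_z(a,b)\ne0$. As $\sigma_{1,c},\dots,\sigma_{j,c}$ vanish on $X_z$, there are $j+1$ indices $a_0<\dots<a_j<c/2$ with $X_z(a_i,c-a_i)\ne0$. By minimality of $c$, the principal submatrix on the indices $a_i$ and $c-a_i$ has the form
$$\begin{pmatrix}0&B\\B^\dagger&*\end{pmatrix}$$
with $B$ triangular and invertible. Such a matrix has $j+1$ negative eigenvalues. Since $X_z\ge-P_z$, this forces $\operatorname{rank}P_z\ge j+1$ and completes the induction. ∎

**Proposition 1.** *Every exponential family $\mathcal E$ of dimension $d$ in an algebra with blocks of orders at most $q$ satisfies*
$$d^*(\mathcal E)\le3d+2+8(q-1)(d+1).$$

*Proof.* Take $W$ from Lemma 3 with $k=d+1$, and put $H^*=H+W$. By Lemma 2(i), each local maximizer is alone in its $H^*$-fibre. Both $H$ and $W$ contain $\mathbb 1$, so $\dim H^*\le3k+8(q-1)k$. ∎

For a single block of order $n$ the equations with $\ell>0$ are redundant, and the construction also gives the bound $O(n\sqrt{d+1})$ mentioned in the introduction.

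**Example 1.** Let $\mathcal A$ have $d+1$ blocks of order $q$, let $\nu=\mathbb 1$, and let $H$ be spanned by the identities of the blocks. The blocks of $P_H$ are scalar. By (2), $D(P\|\mathcal E)\le\ln q$, with equality when all $P_z$ have rank one. These maximizers form a manifold of dimension $d+2(q-1)(d+1)$. If $H^*$ is capturing, they lie in different $H^*$-fibres by Lemma 1. The manifold is then mapped continuously and injectively into an affine space of dimension $\dim H^*-1$. By invariance of domain,
$$d^*(\mathcal E)\ge d+2(q-1)(d+1).$$

## 4. Enlargements bounded independently of the algebra

Let $\mu(\mathcal E)$ be the largest multiplicity of an eigenvalue of a single block $Q_z$, over all $Q\in\mathcal E$ and $z\in Z$. Thus $\mu(\mathcal E)\le q$, with equality in Example 1. Throughout this section
$$k=d+1,\qquad\varrho=\lfloor\sqrt{d+1}\rfloor,\qquad\beta=\binom{d+1+2\varrho}{2\varrho}.$$

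**Proposition 2.** *Every exponential family $\mathcal E$ of dimension $d$ satisfies*
$$d^*(\mathcal E)\le8(d+1)\,\mu(\mathcal E)+100(d+1)^6\beta.$$

The proof starts from the familiar fact that an eigenspace of a Hermitian matrix $L$ is the kernel of a positive semidefinite matrix $(L-\lambda)^2$. Additional work is needed because $P_H$ may be singular.

**Lemma 4.** *For each $z$ there is a real space $G_z$ of Hermitian matrices, of dimension at most $9k^5\beta$, with the following property. For every local maximizer $P$ with $P_z\ne0$, some positive semidefinite $T\in G_z$ satisfies $TP_z=0$ and $\dim\ker T\le\mu(\mathcal E)+d+\varrho$.*

*Proof.* Let $U$ be the sum of the ranges of those $u_z$, $u\in H$, that have rank at most $d$. These matrices are spanned by at most $k$ of them, so $\dim U\le dk$. Let $G_z$ consist of the Hermitian elements in the complex span of
$$L^a\quad\text{and}\quad L^aXL^b,\qquad a,b\ge0,\quad a+b\le2\varrho.$$
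Here $L=(\ln\nu+u)_z$ with $u\in H$, and $X$ runs over the operators on $U$, extended by zero on $U^\perp$. For fixed $a,b,X$ these expressions are polynomials of degree at most $2\varrho$ in $u$, so the values of each span at most $\beta$ dimensions. Hence $\dim G_z\le(2\varrho+1)^2k^4\beta\le9k^5\beta$.

Let $S=P_H$ have support $f$, and let $e=\mathbb 1_z-f_z$. By Lemma 2(iii), $\operatorname{rank}e\le d/2$.

We claim that the range of $e$ lies in $U$. Let $\xi\perp U$. If $u\in H$ and $fuf=0$, then $u_z=eu_z+f_zu_ze$ has rank at most $d$, so $u_z\xi=0$. Consequently the functional $u\mapsto\xi^\dagger u_z\xi$ on $H$ equals $\langle u,Y\rangle$ for some $Y\in f\mathcal A_hf$. For small $t>0$, the element $S+t(\xi\xi^\dagger-Y)$ is a state in the fibre of $P$. Lemma 1 gives $e\xi=0$, which proves the claim.

By Lemma 1, $\ln S_z=f_zLf_z$ for some $L$ as above. Let $\lambda_1<\dots<\lambda_j$ be the eigenvalues of $\ln S_z$ on the range of $P_z$. Here $j\le\varrho$ by Lemma 2. Put
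$$T=e+\prod_{i=1}^j(f_zLf_z-\lambda_if_z)^2.$$
Then $T\ge0$ and $TP_z=0$. Moreover, $T$ is a combination of words in $e$ and $L$ containing at most $2\varrho$ letters $L$. By the claim, $T\in G_z$.

The kernel of $T$ is the sum of the eigenspaces of $S_z$ for the eigenvalues $\exp\lambda_i$. Those with $i<j$ have total dimension at most $\varrho+d/2$, by Lemma 2. The last one is mapped by $L-\lambda_j$ into the range of $e$, so its dimension is at most $\mu(\mathcal E)+d/2$. ∎

*Proof of Proposition 2.* Put $g=9k^5\beta$, $\kappa=\mu(\mathcal E)+d+\varrho$ and $w=g+\kappa$. Consider the triples $(T,\xi,R)$ with
$$T\in G_z,\qquad\dim\ker T\le\kappa,\qquad0\ne\xi\in\ker T,\qquad R\in\mathbb C^{w\times n_z},\qquad R\xi=0.$$
They form a semialgebraic set of real dimension at most $g+2\kappa+2wn_z-2w<2wn_z$. Hence some $R_z\in\mathbb C^{w\times n_z}$ occurs in no triple, and so is injective on all these kernels.

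Let $T_{z,1},\dots,T_{z,g}$ span $G_z$, and let $W$ be the space of Lemma 3 for the algebra $\bigoplus_zM_w$. Define $H^*$ as the span of $H$ and the following three groups of elements:
$$(z^\ell\mathbb 1_z)_z\ \ (0\le\ell\le2k),\qquad(z^\ell T_{z,i})_z\ \ (0\le\ell<k,\ i\le g),\qquad(R_z^\dagger v_zR_z)_z\ \ (v\in W).$$
Then
$$\dim H^*\le5k+2+kg+8k(w-1)\le8k\mu(\mathcal E)+100k^6\beta.$$

Let $P$ be a local maximizer and $P'$ a state in its $H^*$-fibre. As in Lemma 3, the first group gives $P'_z=0$ whenever $P_z=0$. At most $k$ blocks remain, and for them the second group gives $P'_z-P_z\perp G_z$. With $T$ from Lemma 4 we obtain $\langle T,P_z'\rangle=0$, so the ranges of both $P_z$ and $P'_z$ lie in $\ker T$. The third group and Lemma 3 yield $R_zP'_zR_z^\dagger=R_zP_zR_z^\dagger$. Since $R_z$ is injective on $\ker T$, it follows that $P'=P$. ∎

**Corollary 1.** *For every $\mathcal A$, every $H\ni\mathbb 1$ of dimension $d+1$, and all $\ln\nu\in\mathcal A_h$ outside a semialgebraic set of positive codimension,*
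$$d^*(\mathcal E_{\nu,H})\le8(d+1)\varrho+100(d+1)^6\beta=d^{(1+o(1))\sqrt d}.$$

*Proof.* We use the parameter count of von Neumann and Wigner [8]: Hermitian matrices of nullity $j$ form a manifold of codimension $j^2$. Thus the set $\Sigma\subseteq\mathcal A_h$ of elements having a block of nullity above $\varrho$ has codimension at least $(\varrho+1)^2>\dim H$. So $\Sigma+H$ has positive codimension. If $\mu(\mathcal E_{\nu,H})>\varrho$, then $\ln\nu\in\Sigma+H$, because $\mathbb 1\in H$. The asymptotic form follows from Stirling's formula. ∎

## 5. Generic families that need large enlargements

For $\omega=(u^{(0)},\dots,u^{(d)})\in\mathcal A_h^{d+1}$, let $\mathcal E_\omega$ be the family with $\ln\nu=u^{(0)}$ and $H$ spanned by $\mathbb 1,u^{(1)},\dots,u^{(d)}$. Throughout this section
$$d\ge2,\qquad r=\lfloor\sqrt d\rfloor,\qquad m=\binom{d+r}{r}-1.$$

**Proposition 3.** *There are an algebra $\mathcal A$ and a nonempty open set $\Omega\subseteq\mathcal A_h^{d+1}$ such that, for almost all $\omega\in\Omega$, the family $\mathcal E_\omega$ has dimension $d$ and $d^*(\mathcal E_\omega)\ge m$.*

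The proof uses three lemmas. Lemma 5 shows that a small capturing space supplies matrices of large rank annihilating the local maximizers. Lemma 6 excludes such annihilators in an explicit polynomial model, and Lemma 7 transfers this to invariant subspaces of a generic pencil.

**Lemma 5.** *Let $n_1=n>2r$, and let $H^*\ni\mathbb 1$ have dimension at most $m$. There is a projection $\pi\in M_n$ with the following property. If $D(P\|\mathcal E_{\nu,H^*})=0$ and $\operatorname{rank}P_1=r$, then some $v\in H^*$ satisfies $\pi v_1P_1=0$ and $\operatorname{rank}\pi v_1\ge n/(2m)$.*

*Proof.* Start with $\pi$ equal to the identity. As long as $0<\operatorname{rank}\pi v_1<n/(2m)$ for some $v\in H^*$, subtract from $\pi$ the projection onto the range of $\pi v_1$. Each step enlarges the space $\{v\in H^*:\pi v_1=0\}$, so there are at most $m$ steps. At the end $\operatorname{rank}\pi\ge n/2>r$, and every nonzero $\pi v_1$ has rank at least $n/(2m)$.

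Let $p$ be the support of $P_1$. If the assertion fails, then $\pi v_1p=0$ implies $\pi v_1=0$. The functional $v\mapsto\operatorname{tr}\pi v_1$ on $H^*$ therefore equals $-2\operatorname{Re}\operatorname{tr}X^\dagger v_1$ for some $X=\pi Xp$. In other words, $\Delta=\pi+X+X^\dagger$, placed in the first block, is orthogonal to $H^*$. For small $t>0$,
$$P+t\Delta=(P-tX^\dagger X)+t(\pi+X)^\dagger(\pi+X)$$
is a state in the $H^*$-fibre of $P=P_{H^*}$. There is a unit vector $\xi$ in the range of $\pi$ with $p\xi=0$, and it satisfies $\xi^\dagger\Delta\xi=1$. This contradicts the assertion of Lemma 1 on supports. ∎

We now define the model. Let $\theta=(\theta_1,\dots,\theta_d)$ be indeterminates and put
$$\delta=rm^d,\qquad J=4m^2(\delta+1)^d,\qquad\ell_j=\sum_{i=1}^dj^{(\delta+1)^{i-1}}\theta_i\quad(1\le j\le J).$$
No two of the linear forms $\ell_j$ are proportional. Identify row vectors of length $r$ with polynomials in $y$ modulo $y^r$. For $T\ge1$ and $n=r+JT$, let $\Psi$ be the $n\times r$ matrix with rows
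$$\Psi_i=y^i\quad(0\le i<r),\qquad\Psi_{j,t}=(\ell_j+y)^t\quad(1\le j\le J,\ 1\le t\le T).$$

Borel's fixed point theorem [3, Theorem 10.4] states that a connected solvable linear algebraic group acting on a nonempty projective variety over an algebraically closed field has a fixed point. It is applied below as in the theory of generic initial ideals [5, Section 15.9].

**Lemma 6.** *The following holds for all sufficiently large $T$. Let $F$ be an algebraically closed field of characteristic zero, $K$ a field containing $F(\theta)$, and $C\subseteq K$ an $F$-subspace of dimension at most $m$. Then the space of relations*
$$\mathcal R(C)=\{a\in C^n:a\Psi=0\}$$
*has dimension less than $n/(2m)$ over $F$.*

*Proof.* Suppose that $C$ is a counterexample.

*Step 1: reduction to polynomials of degree below $m$.* Choose a basis $c_1,c_2,\dots$ of the $F(\theta)$-span of $C$ in which all elements of $C$ have polynomial coordinates, say of degrees below $M$. The $F(\theta)$-linear map $c_i\mapsto\theta_1^{iM}$ is injective on $C$ and preserves relations. So we may assume $C\subseteq F[\theta]$.

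The counterexamples of a given dimension, within the polynomials of a given bounded degree, form a closed subset of a Grassmannian. This subset is invariant under translations and dilations of $\theta$. Indeed, a translation transforms the rows of $\Psi$ by a constant unipotent matrix, and a simultaneous dilation of $\theta$ and $y$ rescales them. By Borel's theorem we may assume that $C$ itself is invariant. Then $C$ is graded and closed under differentiation, so all its elements have degree below $m$.

*Step 2: few forms are exceptional.* Call a linear form $\ell$ *exceptional* if $C$ contains a nonzero multiple of $(1-\ell)^r$. Suppose first that all forms are exceptional. Homogenize $C$ to degree $m$ with a new variable $\theta_0$. The resulting space contains a nonzero multiple of $h^r$ for a dense set of linear forms $h$ in $\theta_0,\dots,\theta_d$. This condition is closed, so it holds for all $h\neq0$.

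The spaces of the same dimension having this property form a closed $GL_{d+1}$-invariant subset of a Grassmannian. By Borel's theorem, one of them is invariant under triangular substitutions. It is spanned by monomials and closed under the operators $\theta_i\,\partial/\partial\theta_d$, $i<d$. It contains a monomial $\theta_d^r\,g$, and hence the products of $g$ with all $\binom{d+r}{r}>m$ monomials of degree $r$. This is impossible.

Thus some form is not exceptional. A form $\ell$ is exceptional exactly when the map
$$(a,b)\mapsto a-(1-\ell)^rb,\qquad a\in C,\quad\deg b<m,$$
fails to be injective. One maximal minor of this map is therefore a nonzero polynomial in the coefficients of $\ell$, of degree at most $\delta$, that vanishes at all exceptional forms. Its value at $\ell_j$ is a nonzero polynomial in $j$ of degree below $(\delta+1)^d$. So fewer than $(\delta+1)^d$ of the $\ell_j$ are exceptional.

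*Step 3: counting relations.* Put $t_0=(J+1)(m+r+1)$. The relations of the form
$$\sum_j\sum_{t\ge t_0}a_{j,t}(\ell_j+y)^t\equiv0\pmod{y^r}\tag{6}$$
have codimension at most $m(r+Jt_0)$ in $\mathcal R(C)$. They are spanned by those in which each $a_{j,t}$ is homogeneous of degree $s-t$, for a common $s\ge t_0$. In such a relation, the coefficient of $y^i$, $i<r$, reads
$$\sum_j\ell_j^{\,s-m-r}g_j=0,\qquad\deg g_j\le m+r.$$

The summands are separated by the classical device for ridge functions. Fix $j$. For $j'\ne j$ take a directional derivative $\partial_{j'}$ with $\partial_{j'}\ell_{j'}=0$ and $\partial_{j'}\ell_j=1$. The operator $\prod_{j'\ne j}\partial_{j'}^{\,m+r+1}$ kills all summands except the $j$-th. If $g_j\ne0$, each derivative lowers the exact power of $\ell_j$ dividing that summand by one. There are fewer than $s-m-r$ derivatives, so the result would be nonzero. Hence $g_j=0$.

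It follows that each inner sum in (6) is divisible by $y^r$. Substituting $y=1-\ell_j$ shows that $\sum_ta_{j,t}\in C$ is divisible by $(1-\ell_j)^r$. Its terms have different degrees, so all of them vanish unless $\ell_j$ is exceptional. Consequently
$$\dim\mathcal R(C)\le m(r+Jt_0)+m(\delta+1)^dT=m(r+Jt_0)+\frac{JT}{4m}.$$
This is less than $n/(2m)$ for large $T$. ∎

Fix such a $T$, with $n=r+JT\ge2r+5$.

**Lemma 7.** *Let $A_0,\dots,A_d,B_1,\dots,B_m\in M_n$, the entries of the $A_i$ being algebraically independent over $\mathbb Q$. Let $\theta\in\mathbb C^d$ be algebraically independent over the field generated by the entries of all these matrices. If a linear combination of the $B_j$ vanishes on an $r$-dimensional invariant subspace of $A(\theta)=A_0+\sum_i\theta_iA_i$, then its rank is less than $n/(2m)$.*

*Proof.* Suppose the contrary. Choose $E\in M_n$ with entries algebraically independent over all the given data. Let $F\subseteq\mathbb C$ be the algebraic closure of the field generated by the entries of $E$, the $A_i$ and the $B_j$. Then $\theta$ is algebraically independent over $F$.

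*Step 1: all invariant subspaces behave alike.* The matrix $A(\theta)$ is generic, so its characteristic polynomial has simple roots and Galois group $\mathfrak S_n$ over $\mathbb Q(A,\theta)$. Its group over $F(\theta)$ equals its group over $\overline{\mathbb Q(A)}(\theta)$, and is therefore normal in $\mathfrak S_n$.

If this group were trivial, the roots would lie in $F[\theta]$, and $\det(\lambda-A(\theta))$ would be a product of factors of degree one in $(\lambda,\theta)$. That is a closed condition on the pencil, defined over $\mathbb Q$, so it would hold for all pencils. It fails for the companion matrix of $\lambda^n-\theta_1$.

Hence the group contains the alternating group, and the automorphisms of $\mathbb C$ over $F(\theta)$ permute the $r$-dimensional invariant subspaces transitively. We obtain:

$(*)$ Every $r$-dimensional invariant subspace of $A(\theta)$ is annihilated by a linear combination of the $B_j$ of rank at least $n/(2m)$.

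By elimination of quantifiers, $(*)$ holds over every algebraically closed extension of $F(\theta)$.

*Step 2: degeneration to the model.* Index the coordinates of a vector $\phi$ like the rows of $\Psi$, with the conventions $\phi_r=0$ and $\phi_{j,0}=\phi_0$. Define $E^\circ$ and $A^\circ(\theta)=A_0^\circ+\sum_i\theta_iA^\circ_i$ by
$$(E^\circ\phi)_i=\phi_i,\qquad(E^\circ\phi)_{j,t}=\phi_{j,t-1},$$
$$(A^\circ(\theta)\phi)_i=\phi_{i+1},\qquad(A^\circ(\theta)\phi)_{j,t}=\phi_{j,t}-\ell_j\phi_{j,t-1}.$$
Then $A^\circ(\theta)\Psi=E^\circ\Psi M^\circ$, where $M^\circ$ is the matrix of multiplication by $y$.

The entries of $E-E^\circ$ and of the matrices $EA_i-A_i^\circ$ are algebraically independent. Let $\tau$ be one of them. Complete $\tau$ and the quotients of the others by $\tau$ to a transcendence basis of $F$. Let $F_0$ be the algebraic closure of the field generated by this basis without $\tau$, and $K$ the algebraic closure of $F_0(\theta)$.

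Puiseux series over an algebraically closed field of characteristic zero form an algebraically closed field. So $F$ embeds over $F_0(\tau)$ in the Puiseux series in $\tau$ over $F_0$, and $F(\theta)$ embeds accordingly in those over $K$. Under this embedding,
$$E\equiv E^\circ,\qquad EA(\theta)\equiv A^\circ(\theta)\pmod\tau.$$

Consider the system $EA(\theta)\Phi=E\Phi M$, where $M$ is $r\times r$ and $\Phi$ is $n\times r$ with the same first $r$ rows as $\Psi$. It has $nr$ equations and $nr$ unknowns, and $(\Psi,M^\circ)$ solves it modulo $\tau$. The linearization at this solution is injective: its first $r$ rows give $\dot M=0$, and the others give $\dot\Phi_{j,t}=(\ell_j+y)\dot\Phi_{j,t-1}$ with $\dot\Phi_{j,0}=0$. By Hensel's lemma there is a solution over $K[[\tau]]$ with $\Phi\equiv\Psi$.

As $E$ is invertible, the columns of $\Phi$ span an $r$-dimensional invariant subspace of $A(\theta)$. By $(*)$, some $B=\sum_jc_jB_j$ of rank at least $n/(2m)$ satisfies $B\Phi=0$.

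*Step 3: passage to constant terms.* After replacing $\tau$ by a root of it, the $B_j$ have entries in $F_0((\tau))$ and the $c_j$ lie in $K((\tau))$. For a finite-dimensional $F_0((\tau))$-space $X$ of vectors over $K((\tau))$, let $\overline X$ be the set of constant terms of those elements that have no negative powers of $\tau$. This is an $F_0$-space of the same dimension as $X$. Indeed, lifts of independent vectors are independent, and lifts of a basis span $X$ by successive approximation.

Let $C$ and $X$ be the $F_0((\tau))$-spans of the $c_j$ and of the rows of $B$, respectively. Then $\dim\overline C\le m$, $\dim\overline X\ge n/(2m)$ and $\overline X\subseteq\mathcal R(\overline C)$. This contradicts Lemma 6. ∎

It remains to construct so many local maximizers that one of them has its parameter $\theta$ independent of any given small space $H^*$.

*Proof of Proposition 3.* Put $b=d+1-r^2\ge1$, $s=r+b$, $N=mn^2+1$ and
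$$\mathcal A=M_n\oplus M_r\oplus(\mathbb C^b)^N,$$
where $\mathbb C^b$ stands for $b$ blocks of order one. Identify $\mathbb R^d$ isometrically with the traceless Hermitian elements $x=(x',x'')$ of $M_r\oplus\mathbb C^b$. Define a point $\omega^\circ$ by
$$u^{(0)}=\big(0_r\oplus\mathbb 1_{n-r},\ \ln(N-1)\,\mathbb 1_r,\ 0,\dots,0\big),\qquad\sum_{i=1}^dx_iu^{(i)}=\big(x'\oplus0_{n-r},\ x',\ x'',\dots,x''\big).$$
For $\omega$ near $\omega^\circ$ the family $\mathcal E_\omega$ has dimension $d$. Let $\Lambda(\theta)=\ln\operatorname{tr}\exp(u^{(0)}+\sum_i\theta_iu^{(i)})$. At $\omega^\circ$,
$$\exp\Lambda(\theta)=N\operatorname{tr}\exp\theta+(n-r)\mathrm e.$$
Write the value of this expression at $\theta=0$ as $N\gamma$. Then $\gamma>s$.

For $1\le\alpha\le N$, embed $M_r\oplus\mathbb C^b$ in $\mathcal A$ as the upper corner of $M_n$ together with the $\alpha$-th copy of $\mathbb C^b$. Let $P^\alpha$ be the image of $\mathbb 1/s$, and $\mathcal M_\alpha$ the manifold of states with the same block ranks as $P^\alpha$. Local coordinates $(x,Y)\in\mathbb R^d\times\mathbb C^{(n-r)\times r}$ on $\mathcal M_\alpha$ are obtained by taking the image of $\mathbb 1/s+x$ and conjugating its first block by
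$$\exp\begin{pmatrix}0&-Y^\dagger\\Y&0\end{pmatrix}.$$

For $(P,\omega)$ near $(P^\alpha,\omega^\circ)$, put $\eta=(\langle u^{(i)},P\rangle)_{i=1}^d$. The equation $\nabla\Lambda(\theta)=\eta$ has a solution $\theta$ near zero that depends smoothly on $(P,\omega)$. The corresponding member of $\mathcal E_\omega$ lies in the fibre of $P$, so it equals $P_H$ by Lemma 1. Hence
$$D(P\|\mathcal E_\omega)=\langle P,\ln P\rangle-\langle P,u^{(0)}\rangle-\theta\cdot\eta+\Lambda(\theta).\tag{7}$$
All terms except the first are smooth, and the first is smooth on $\mathcal M_\alpha$.

Consider the following perturbations of $\omega^\circ$. Given $h_1,\dots,h_N\in\mathbb R^d$, add the $i$-th coordinate of $h_\alpha$ to the entry of $u^{(i)}$ in the first block of the $\alpha$-th copy of $\mathbb C^b$. Put
$$\bar h=\frac1{N\gamma}\sum_\alpha h_\alpha,\qquad\zeta_\alpha=\frac{h_\alpha}s-\bar h,$$
and let $O_j$ denote terms of order at least $j$ in the small variables. Then
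$$\Lambda(\theta)=\ln(N\gamma)+\theta\cdot\bar h+\frac{|\theta|^2}{2\gamma}+O_3.$$
On $\mathcal M_\alpha$ we have $\eta=x+h_\alpha/s+O_2$, so $\theta=\gamma(x+\zeta_\alpha)+O_2$. Thus (7) becomes
$$D(P\|\mathcal E_\omega)=\ln\frac{N\gamma}s+\frac s2|x|^2-\frac1s\operatorname{tr}Y^\dagger Y-\frac\gamma2|x+\zeta_\alpha|^2+O_3.\tag{8}$$

Since $\gamma>s$, the point $P^\alpha$ is a nondegenerate local maximizer on $\mathcal M_\alpha$ when $\omega=\omega^\circ$. By the implicit function theorem it continues to a local maximizer $P^\alpha(\omega)$ on $\mathcal M_\alpha$, smoothly in all $\omega$ near $\omega^\circ$. Let $\theta^\alpha(\omega)$ be its parameter.

The state $P^\alpha(\omega)$ is also a local maximizer among all states. A nearby state outside $\mathcal M_\alpha$ splits spectrally as $(1-\varepsilon)P'+\varepsilon R$, where $P'\in\mathcal M_\alpha$ is near $P^\alpha(\omega)$, $R$ is a state with $P'R=0$, and $\varepsilon>0$ is small. By (7), its divergence is $D(P'\|\mathcal E_\omega)+\varepsilon\ln\varepsilon+O(\varepsilon)$, which is less than $D(P'\|\mathcal E_\omega)$.

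Let $A_i$ be the first block of $u^{(i)}$. The perturbations above leave the $A_i$ unchanged, and by (8) they give
$$\theta^\alpha=-\frac{s\gamma}{\gamma-s}\,\zeta_\alpha+O_2.$$
The linear map $(h_\alpha)\mapsto(\zeta_\alpha)$ has eigenvalues $1/s$ and $1/s-1/\gamma$, and so is invertible. Therefore
$$\omega\mapsto(A_0,\dots,A_d,\theta^1,\dots,\theta^N)$$
is a submersion on a neighbourhood $\Omega$ of $\omega^\circ$. Preimages of null sets under a submersion are null. Hence, for almost all $\omega\in\Omega$, the entries of the $A_i$ and the $Nd$ coordinates of the $\theta^\alpha$ are jointly algebraically independent over $\mathbb Q$.

Fix such an $\omega$ and suppose that a capturing space $H^*$ has dimension at most $m$. Take $\pi$ from Lemma 5, and let $B_1,\dots,B_m$ span $\{\pi v_1:v\in H^*\}$. Some $\theta^\alpha$ is algebraically independent over the field generated by the entries of the $A_i$ and $B_j$. Otherwise, counting transcendence degrees over $\mathbb Q(A)$ would give $Nd\le mn^2+N(d-1)$, contrary to the choice of $N$.

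By Lemma 2(ii), the range of the first block of $P^\alpha(\omega)$ is an $r$-dimensional invariant subspace of $A(\theta^\alpha)$. By Lemma 5, it is annihilated by a combination of the $B_j$ of rank at least $n/(2m)$. This contradicts Lemma 7. Thus every capturing space has dimension at least $m+1$. ∎

**Corollary 2.** *Let $\Gamma(d)$ be the least number such that $d^*(\mathcal E_{\nu,H})\le\Gamma(d)$ for every $\mathcal A$, every $H\ni\mathbb 1$ of dimension $d+1$, and almost every $\ln\nu\in\mathcal A_h$. Then, as $d\to\infty$,*
$$d^{(1/2+o(1))\sqrt d}\le\Gamma(d)\le d^{(1+o(1))\sqrt d}.$$

*Proof.* The upper bound is Corollary 1. By Proposition 3 and Fubini's theorem, there is an $H$ such that $d^*(\mathcal E_{\nu,H})\ge m$ for a set of $\ln\nu$ of positive measure. Stirling's formula gives $m=d^{(1/2+o(1))\sqrt d}$. ∎
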